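# Log-Linear or Exponential: How Dependent Latent Variables Decide Whether a Neuron Learns from Higher-Order Cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directions that appear only in the higher-order cumulants of the inputs are expensive to learn with online stochastic gradient descent (SGD). Bardone and Goldt (2024) showed that a single neuron weakly recovers such a direction from $n\gg d\log^2 d$ samples if its latent variable is positively correlated with that of a covariance spike and the initial overlaps have equal signs. We determine the sample complexity in their model for every joint law of the two latent variables. If an explicit condition on the mixed moments holds, the threshold is $C_*\,d\log d+O(d)$, with an explicit constant and no condition on the initial signs. If it fails, a neuron with a convex Lipschitz activation needs $e^{\Omega(d)}$ samples at every learning rate. We also follow SGD beyond weak recovery. For a weak covariance spike, we find the critical correlation at which the overlap with the cumulant spike jumps from nearly zero to nearly one.

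## 1 Introduction

The cost of learning a feature depends on the order of the input cumulant that reveals it. In dimension $d$, online SGD finds a spike in the covariance from about $d$ samples, and a spike in the fourth cumulant from about $d^3$ samples, up to logarithms (Ben Arous et al., 2021). Bardone and Goldt (2024) proposed a mechanism that closes this gap. In their *mixed cumulant model*, each spike is multiplied by a latent variable, and correlating the two latent variables lets a neuron pick up both directions together.

Their theorem leaves several points open. It applies to half of the initialisations, and they suggest that this restriction may be intrinsic. It says nothing about latent variables that are dependent but uncorrelated. It stops once the overlaps reach a small constant. The accompanying lower bound for independent latent variables holds only up to a time horizon set by the learning rate. A recent version for diffusion models keeps both the sign condition and the horizon (Bardone et al., 2026). Uncorrelated latent variables have been treated for the gradient flow of an autoencoder, with online SGD left open (Conde Mendes et al., 2026). We therefore ask:

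> *Exactly which dependence between the latent variables lets SGD learn the cumulant spike, how long does it take, and how much of the spike is learnt?*

We show that **the cumulant spike is learnt either together with the covariance spike or only after exponentially many steps**. We also show that **learning it almost perfectly requires a critical amount of correlation**, which we compute for weak covariance spikes.

## 2 An informal overview of the results

### 2.1 The model and the algorithm

We keep the setting of the perceptron analysis of Bardone and Goldt. Let $u,v\in\mathbb R^d$ be orthonormal, fix $\beta_u,\beta_v>0$, and put $a=\sqrt{\beta_u}$ and $b=\sqrt{\beta_v/(1+\beta_v)}$. The latent variables are $\lambda\sim\mathcal N(0,1)$ and $\nu\sim\mathrm{Unif}\{\pm1\}$. Their joint law is arbitrary but does not depend on $d$, and we write $\rho=\mathbb E[\lambda\nu]$. Independently, draw a label $y\sim\mathrm{Unif}\{\pm1\}$ and a noise vector $g\sim\mathcal N(0,I_d)$. The input is $x=g$ if $y=-1$, and

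$$x=a\lambda u+b\nu v+g-\big(1-\sqrt{1-b^2}\big)(g\cdot v)\,v\qquad\text{if }y=1 .$$

The last term whitens the inputs along the *cumulant spike* $v$. The vector $u$ is the *covariance spike*.

A neuron is trained by spherical online SGD on the loss $1-y\sigma(w\cdot x)$. Starting from $w_0\sim\mathrm{Unif}(\mathbb S^{d-1})$, each step uses a fresh sample:

$$\tilde w_{t+1}=w_t+\frac{\delta}{d}\,y\,\sigma'(w_t\cdot x)\,(I-w_tw_t^\top)x,\qquad w_{t+1}=\frac{\tilde w_{t+1}}{|\tilde w_{t+1}|}.$$

The overlaps $\alpha_t=(\alpha_{u,t},\alpha_{v,t})=(u\cdot w_t,v\cdot w_t)$ lie in the closed unit disc $\mathbb D$. We write $\tau_u(\eta)$, $\tau_v(\eta)$ and $\tau(\eta)$ for the first times at which $|\alpha_{u,t}|$, $|\alpha_{v,t}|$ and $|\alpha_t|$ are at least $\eta$. Weak recovery means reaching a level $\eta>0$ that does not depend on $d$.

### 2.2 One condition separates log-linear from exponential sample complexity

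Let $Z\sim\mathcal N(0,1)$ and $c_k=\mathbb E[\sigma(Z)\mathrm{He}_k(Z)]$, where $\mathrm{He}_k$ are the monic Hermite polynomials. We call the latent variables **linked** if

$$c_{k+1}\,\mathbb E[\lambda^k\nu]\neq0\quad\text{for some }k\ge1, \tag{1}$$

and **unlinked** otherwise. We always assume $c_2>0$. Correlated latent variables are then linked, and independent ones are unlinked. The choice $\nu=\mathrm{sign}(\lambda)\,\mathrm{sign}(\lambda^2-2\log2)$ has $\rho=0$, but is linked for the ReLU through $k=3$.

**Linked latent variables.** Both spikes are weakly recovered after $n_*+O(d)$ steps at the best learning rate, where $n_*$ is an explicit multiple of $d\log d$ (Proposition 3). No constant learning rate and no bounded schedule does better (Proposition 1).

**Unlinked latent variables.** Recovering $v$ takes exponentially many steps (Proposition 2). Without the covariance spike, about $d^3$ steps would be enough. An independent covariance spike thus makes the problem much harder for the neuron.

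**After weak recovery.** Consider the ReLU, a small $\beta_u$, and a latent variable $\nu$ that is a noisy copy of $\mathrm{sign}(\lambda)$. The overlap with $v$ then jumps from nearly $0$ to nearly $1$ as $\rho$ crosses $2\beta_u/(3b^3)$ (Proposition 5).

| Setting | Bardone and Goldt (2024) | This paper |
|---|---|---|
| $\rho>0$ | $n\gg d\log^2d$ suffices if the initial signs match | sharp threshold $n_*+O(d)$, no sign condition |
| Other linked laws | not covered | sharp threshold $n_*+O(d)$ |
| Independent | no recovery of $v$ for $n\ll\min(d/\delta^2,d^3)$, $\delta\to0$ | no recovery of $v$ for $n\le e^{cd}$, any $\delta$ |
| Other unlinked laws | not covered | no recovery of $v$ for $n\le e^{cd}$, any $\delta$ |
| Descent phase | left open | lasting recovery; critical correlation for small $\beta_u$ |

*Table 1. Recovery of the cumulant spike. The hypotheses are given in Section 3. The ReLU satisfies all those on the activation.*

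## 3 Rigorous analysis of the perceptron: the escape curve

We first describe the idea. The quantities $F(\alpha)=\mathbb E[y\sigma(w\cdot x)]$ and $K(\alpha)=\mathbb E[\sigma'(w\cdot x)^2]$ depend on $w$ only through $\alpha$. In the time variable $s=\delta t/d$, the mean motion of the overlaps is

$$\dot\alpha=B_\delta(\alpha):=(I-\alpha\alpha^\top)\nabla F(\alpha)-\tfrac{\delta}{2}K(\alpha)\,\alpha . \tag{2}$$

The last term comes from the normalisation. It is the finite-step correction of Saad and Solla (1995) and Ben Arous et al. (2022).

On the plane of $u$ and $v$, the class $y=1$ has covariance $I+\Sigma$, where

$$\Sigma=\begin{pmatrix}\beta_u&ab\rho\\ab\rho&0\end{pmatrix}\quad\text{has top eigenvalue}\quad\theta=\frac{\beta_u+\sqrt{\beta_u^2+4\beta_ub^2\rho^2}}{2}.$$

Let $\omega$ be the corresponding unit eigenvector with $\omega_u>0$, so that $\omega_v/\omega_u=ab\rho/\theta$. With $\kappa=\mathbb E[\sigma'(Z)^2]$, define

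$$\delta_c=\frac{c_2\theta}{\kappa},\qquad\gamma(\delta)=\frac{\kappa(\delta_c-\delta)}{2},\qquad n_d(\delta)=\frac{d\log d}{2\delta\gamma(\delta)},\qquad n_*=n_d\Big(\frac{\delta_c}{2}\Big)=\frac{4\kappa}{c_2^2\theta^2}\,d\log d .$$

For the ReLU, $n_*=4\pi\theta^{-2}d\log d$.

For $\delta<\delta_c$, the origin is unstable for (2) along $\omega$, with rate $\gamma(\delta)$. We call its unstable manifold the *escape curve*. Lemma 9 parametrises it by a continuous map $\Psi_\delta:\mathbb R\to\mathbb D$ such that $\Psi_\delta(z)=z\omega+O(z^2)$ and $s\mapsto\Psi_\delta(ze^{\gamma(\delta)s})$ solves (2). We prove that SGD follows one of the two branches of this curve, whatever the initial signs.

The curve leaves the $u$-axis if and only if the transverse force $\partial_vF(\alpha_u,0)$ is not identically zero. This force is analytic, and its Taylor coefficients are nonzero multiples of the products in (1). When they all vanish, exponential supermartingales confine SGD to a neighbourhood of the axis.

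**Assumption 1.** The activation $\sigma$ is locally absolutely continuous, $c_2>0$, and $\sup_{|w|=1}\mathbb E[\sigma'(w\cdot x)^8]<\infty$.

This is weaker than the assumption of Bardone and Goldt, and it is in force throughout. "With high probability" (w.h.p.) refers to $d\to\infty$, and $O_{\mathbb P}(1)$ denotes a tight sequence.

### 3.1 Limits that hold for all latent variables

**Proposition 1 (Lower bounds).** *Fix $\eta\in(0,1)$.*

1. *For every $D$ there are $c,C>0$ with the following property. If the step sizes lie in $[0,D]$, possibly varying in time and depending on the past, then*
$$\mathbb P\big(\tau(\eta)\le n_*-Ld\big)\le Ce^{-cL}\qquad\text{for all }L\ge0 .$$
*A bound of the same form holds, up to an additive $o(1)$, uniformly over all constant step sizes $\delta>0$.*
2. *If $\sigma$ is Lipschitz and the constant step sizes $\delta_d$ satisfy $\liminf\delta_d>\delta_c$, then $\tau(\eta)>e^{cd}$ w.h.p. for some $c>0$.*

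### 3.2 The dichotomy for the second direction

From now on the step size is constant in time. We begin with the negative result. For vanishing step sizes it uses the condition

$$\mathbb E[Z\sigma'(rZ)]>0\qquad\text{for }1\le r\le\sqrt{1+\beta_u}. \tag{3}$$

This says that the population loss is monotone along the covariance spike. It holds for every convex $\sigma$ with $c_2>0$.

**Proposition 2 (Unlinked latent variables).** *Let $\sigma$ be Lipschitz, let the latent variables be unlinked, and fix $\eta\in(0,1)$.*

1. *Under (3), there is $c>0$ such that*
$$\lim_{d\to\infty}\ \sup_{\delta>0}\ \mathbb P\big(\tau_v(\eta)\le e^{cd}\big)=0 .$$
*Without (3), the same holds with the supremum taken over $\delta\ge\delta_0$, for any fixed $\delta_0>0$.*
2. *For every fixed $\delta>0$ there is $C$ such that $\tau_v(\eta)\le e^{Cd}$ w.h.p.*

The positive result describes the whole trajectory up to and through the escape.

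**Proposition 3 (Sharp threshold).** *Let $0<\delta_d\to\delta\in[0,\delta_c)$.*

1. *For every joint law of the latent variables, there are random variables $\zeta_d$, converging in law to $\mathcal N\big(0,\,1+\frac{\delta(1+\theta/2)}{\delta_c-\delta}\big)$, such that for every $S$*
$$\max_{t\le n_d(\delta_d)+Sd/\delta_d}\ \Big|\alpha_t-\Psi_\delta\Big(\frac{\zeta_d}{\sqrt d}\,e^{\gamma(\delta_d)\delta_dt/d}\Big)\Big|\longrightarrow0\quad\text{in probability.}$$
2. *For all sufficiently small $\eta>0$, we have $\tau_u(\eta)=n_d(\delta_d)+O_{\mathbb P}(d/\delta_d)$. **If the latent variables are linked, then also***
$$\tau_v(\eta)=n_d(\delta_d)+O_{\mathbb P}(d/\delta_d).$$

**Remark.** At $\delta=\delta_c/2$, both spikes are recovered at time $n_*+O_{\mathbb P}(d)$, which matches Proposition 1. The case $\rho>0$, $\delta_d\to0$ contains the recovery time $O(d\log d/\delta_d)$ obtained in the proof of Proposition 4 of Bardone and Goldt. It also shows that mismatched initial signs do not change this time to leading order.

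### 3.3 The descent phase

Let $0<\delta_d\to\delta\in[0,\delta_c)$. We say that a property of $\alpha_t$ holds *throughout the descent* if there is $c>0$ such that, for every sequence $L_d\to\infty$, w.h.p. it holds for all

$$n_d(\delta_d)+L_d\,d/\delta_d\ \le\ t\ \le\ e^{cd/\delta_d}.$$

**Proposition 4 (Recovery lasts).** *Let $\sigma$ be convex and Lipschitz. Suppose that $\rho>0$ and $\lambda\,\mathbb E[\nu\mid\lambda]\ge0$ almost surely. For every $\delta\in[0,\delta_c)$ there is $\eta>0$ such that $\min(|\alpha_{u,t}|,|\alpha_{v,t}|)\ge\eta$ throughout the descent.*

To see how much of $v$ is learnt, consider the *noisy sign* family

$$\mathbb E[\nu\mid\lambda]=\rho\sqrt{\pi/2}\ \mathrm{sign}(\lambda),\qquad0\le\rho\le\sqrt{2/\pi}. \tag{4}$$

Its endpoints are the two cases simulated by Bardone and Goldt: independence and $\nu=\mathrm{sign}(\lambda)$. The function $f(\alpha_v)=F(0,\alpha_v)$ depends on neither $\beta_u$ nor $\rho$.

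**Proposition 5 (Critical correlation).** *Let $\sigma$ be Lipschitz, with $c_4<0$ and $f'>0$ on $(0,1)$. Let the latent variables satisfy (4), and put*

$$\ell=\frac1{b^2}\sqrt{\frac{c_2}{|c_4|}},\qquad\rho_c=\frac{2\ell}{3b}\,\beta_u .$$

*For every $\varepsilon\in(0,1)$ there is $\beta_0>0$, depending only on $\varepsilon,\sigma,\beta_v$, such that the following holds for each fixed $\beta_u\in(0,\beta_0]$.*

1. *If $\rho\le(1-\varepsilon)\rho_c$, then $|\alpha_{v,t}|\le\ell\sqrt{\beta_u}$ throughout the descent, for every $\delta\in[0,\delta_c)$.*
2. *If $\rho\ge(1+\varepsilon)\rho_c$, there is $\delta_0>0$, independent of $d$, such that $|\alpha_{v,t}|\ge1-\varepsilon$ throughout the descent, for every $\delta\in[0,\delta_0]$.*

*In the second case, $O(d\log d)$ samples therefore give overlap $1-\varepsilon$ with the cumulant spike. The ReLU satisfies the hypotheses, with $\rho_c=2\beta_u/(3b^3)$.*

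## 4 Discussion: when an easy direction helps to learn a hard one

### 4.1 Staircases and the correlation exponent

In teacher–student models, a new direction is learnt quickly when it enters the target linearly once the known directions are given (Abbe et al., 2022; Dandi et al., 2024). Condition (1) is the analogue for input distributions: the loss must contain a monomial $\alpha_u^k\alpha_v$.

The role of the moments $\mathbb E[\lambda^k\nu]$ was identified by Conde Mendes et al. (2026), who call the first $k$ with a nonzero moment the *correlation exponent*. They derive from state evolution that message passing succeeds at linear sample complexity when this exponent is finite. For the population gradient flow of a one-neuron autoencoder, they prove weak recovery when the monomial with $k=2$ or $k=3$ is present. When all such monomials vanish, they prove failure over logarithmic times, under a further sign condition. Propositions 2 and 3 concern the perceptron loss. They treat the stochastic algorithm, cover every $k$, identify the threshold, and extend the failure to exponential times.

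### 4.2 The speed-up goes beyond the covariance

When $\rho\ne0$, the covariance itself carries information about $v$. Bardone and Goldt give numerical evidence that networks go on to use non-Gaussian information. Proposition 5 proves this for a single neuron. Since $\theta>ab|\rho|$, the leading eigenvector of the population covariance has overlap $|\omega_v|<1/\sqrt2$ with $v$. Above $\rho_c$, SGD starts along this eigenvector but then reaches overlap $1-\varepsilon$.

### 4.3 Other related work

Recovery in $O(d\log d)$ steps at a constant step size is known for phase retrieval (Tan and Vershynin, 2023). Arnaboldi et al. (2023) study exit times and optimal learning rates in that problem. Competition between spikes also occurs in multi-spiked tensor PCA (Ben Arous et al., 2024), and the benefit of side information in tensor PCA goes back to Richard and Montanari (2014).

Our proofs adapt two ideas from probability. One is to describe the escape from an unstable point by a deterministic flow with a random initial condition (Barbour et al., 2016; Baker et al., 2020). The other is to turn an inward drift into an exponentially long exit time (Hajek, 1982). We prove the versions that we need, including for step sizes that vanish or diverge arbitrarily fast.

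## 5 Concluding remarks

For a single neuron, the covariance spike either pulls the weight towards the cumulant spike or holds it away for an exponentially long time. The mixed moments in (1) decide which of the two happens.

Some questions remain. We do not give the recovery time for linked latent variables when $\delta_d\to\delta_c$, and the critical correlation is located only for small $\beta_u$. The dichotomy uses $\nu^2=1$. For other laws of $\nu$, a dependence of $\nu^2$ on $\lambda$ could destabilise the $u$-axis and create a second plateau. Finally, our lower bounds concern one neuron, and they do not prevent a wider network from assigning different neurons to the two spikes.

## References

- Abbe, E., Boix-Adserà, E., Misiakiewicz, T. (2022). The merged-staircase property. *COLT*.
- Arnaboldi, L., Krzakala, F., Loureiro, B., Stephan, L. (2023). Escaping mediocrity: how two-layer networks learn hard generalized linear models with SGD. Preprint.
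- Baker, J., Chigansky, P., Jagers, P., Klebaner, F. (2020). On the establishment of a mutant. arXiv:1902.07976.
- Barbour, A. D., Chigansky, P., Klebaner, F. (2016). On the emergence of random initial conditions in fluid limits. arXiv:1510.04819.
- Bardone, L., Goldt, S. (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML*; arXiv:2404.08602.
- Bardone, L., Merger, C., Goldt, S. (2026). A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901.
- Ben Arous, G., Gerbelot, C., Piccolo, V. (2024). Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.
- Ben Arous, G., Gheissari, R., Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. arXiv:2003.10409.
- Ben Arous, G., Gheissari, R., Jagannath, A. (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.
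- Conde Mendes, V., Bardone, L., Koller, C., Medina Moreira, J., Erba, V., Troiani, E., Zdeborová, L. (2026). A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
- Dandi, Y., Krzakala, F., Loureiro, B., Pesce, L., Stephan, L. (2024). How two-layer neural networks learn, one (giant) step at a time. *JMLR*.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- Richard, E., Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.
- Saad, D., Solla, S. (1995). On-line learning in soft committee machines. *Phys. Rev. E*.
- Tan, Y. S., Vershynin, R. (2023). Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. *JMLR*.

## A Analysis of the dynamics

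We write $h=\delta/d$ (or $\delta_d/d$) for the step, and $\mathbb E_t$ for the expectation given the past up to time $t$. Constants $c,C>0$ may change from line to line and never depend on $d$.

### A.1 The population loss

Put $\bar\sigma(m,s)=\mathbb E\,\sigma(m+\sqrt sZ)$. This function satisfies $\partial_s\bar\sigma=\frac12\partial_m^2\bar\sigma$ and $\partial_m^k\bar\sigma(0,1)=c_k$.

**Lemma 6.** *The functions $F$ and $K$ are real analytic near $\mathbb D$, with $K\ge\kappa/2$ on $\mathbb D$ and $K(0)=\kappa$. Moreover, $\nabla F(0)=0$, $\nabla^2F(0)=\frac{c_2}{2}\Sigma$, and*

$$\partial_u^k\partial_vF(0)=\tfrac12a^kb\,c_{k+1}\mathbb E[\lambda^k\nu],\qquad\partial_v^2F(\alpha_u,0)=0\quad\text{for }|\alpha_u|\le1 .$$

*The latent variables are unlinked if and only if $\partial_vF(\cdot,0)\equiv0$. In that case $|\partial_vF|\le C\alpha_v^2$ on $\mathbb D$.*

*Proof.* Given $y=-1$, the variable $w\cdot x$ is standard normal, which gives $K\ge\kappa/2$. Given $y=1$ and $(\lambda,\nu)$, it is normal with mean $m=a\alpha_u\lambda+b\alpha_v\nu$ and variance $s=1-b^2\alpha_v^2\ge1-b^2$. In particular $K(0)=\kappa$.

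Consider the conditional density $(2\pi s)^{-1/2}e^{-(r-m)^2/2s}$. Moving $\alpha\in\mathbb D$ by a complex vector of small length $\epsilon$ changes the exponent by at most $C\epsilon(1+r^2+\lambda^2)$. The law of $(\lambda,\nu)$ is dominated by the product of the Gaussian measure and the counting measure on $\{\pm1\}$. For real $\alpha\in\mathbb D$, the quadratic form $\lambda^2/2+(r-a\alpha_u\lambda)^2/2s$ is uniformly positive definite and at least $r^2/(2+2\beta_u)$. So for small $\epsilon$, the supremum of the modulus of the density over such perturbations has expectation at most $Ce^{-r^2/(4+4\beta_u)}$.

Assumption 1 at $w=u$ gives $\int\sigma'(r)^8e^{-r^2/(2+2\beta_u)}dr<\infty$. By Hölder's inequality, both $\sigma'^2$ and $|\sigma|$ are then integrable against $e^{-r^2/(4+4\beta_u)}$. Hence $F$ and $K$ extend holomorphically, and we may differentiate under the expectation.

From $F=\frac12\mathbb E\,\bar\sigma(m,s)-\frac12\bar\sigma(0,1)$ we obtain

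$$\partial_uF=\tfrac a2\,\mathbb E[\lambda\,\partial_m\bar\sigma(m,s)],\qquad\partial_vF=\tfrac b2\,\mathbb E\big[\nu\,\partial_m\bar\sigma(m,s)-b\alpha_v\,\partial_m^2\bar\sigma(m,s)\big]. \tag{5}$$

At $\alpha_v=0$, this gives $\partial_v^2F=\frac{b^2}{2}\mathbb E[(\nu^2-1)\partial_m^2\bar\sigma]=0$. Differentiating (5) in $\alpha_u$ gives the other derivatives at the origin. The equivalence follows from analyticity, and the last bound from Taylor's formula in $\alpha_v$. ∎

Consequently, the Jacobian $A_\delta=DB_\delta(0)=\frac12(c_2\Sigma-\delta\kappa I)$ is symmetric. Its top eigenvalue $\gamma(\delta)$ is simple, with eigenvector $\omega$.

### A.2 One step of SGD

Let $P=I-w_tw_t^\top$, $\xi=y\sigma'(w_t\cdot x)$, $X=(u\cdot Px,\,v\cdot Px)$ and $q=h^2\xi^2|Px|^2$. Then

$$\alpha_{t+1}=\frac{\alpha_t+h\xi X}{\sqrt{1+q}} . \tag{6}$$

The vector $X$ is sub-Gaussian, uniformly in $w_t$ and $d$. Split $x$ along a three-dimensional space containing $u,v,w_t$ and its orthogonal complement. This gives $|Px|^2=J+J'$, where $J$ is uniformly sub-exponential and $J'\sim\chi^2_{d-3}$ is independent of $(\xi,X,J)$.

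**Lemma 7.** *Fix $D$ and put $\Delta=\alpha_{t+1}-\alpha_t$. The following hold uniformly in $w_t$ and $0<\delta\le D$.*

1. *$\mathbb E_t\Delta=hB_\delta(\alpha_t)+O(h^2)$ and $\mathbb E_t|\Delta|^3=O(h^3)$.*
2. *$h^{-2}\mathbb E_t[\Delta\Delta^\top]\to\kappa(I+\Sigma/2)$ as $\alpha_t\to0$ and $d\to\infty$.*
3. *If $\sigma$ is Lipschitz, then $\mathbb E_te^{c|\Delta|/h}\le2$ for some $c>0$.*

*Proof.* From (6),

$$|\Delta|\le h|\xi X|+\tfrac q2,\qquad|\Delta-h\xi X|\le\tfrac q2\big(|\alpha_t|+h|\xi X|\big),\qquad\big|\Delta-h\xi X+\tfrac q2\alpha_t\big|\le qh|\xi X|+q^2 .$$

Here $q=h\delta\,\xi^2|Px|^2/d$, and $|Px|^2/d$ is uniformly sub-exponential. The first inequality gives item 3. With Hölder's inequality and Assumption 1, it also gives the third moment.

Differentiating $\mathbb E[y\sigma(w\cdot x)]$ along the sphere gives $\mathbb E_t[\xi X]=(I-\alpha_t\alpha_t^\top)\nabla F(\alpha_t)$. Also, $\mathbb E_tq=h^2\big((d-3)K(\alpha_t)+O(1)\big)=h\delta K(\alpha_t)+O(h^2)$. The right side of the third inequality has mean $O(h^2)$, which completes item 1.

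By the second inequality, $\Delta/h-\xi X$ has $L^2$ norm $O(|\alpha_t|+h)$. Put $X^0=(u\cdot x,v\cdot x)$. Then $X=X^0-(w_t\cdot x)\alpha_t$ and $w_t\cdot x=\alpha_t\cdot X^0+\sqrt{1-|\alpha_t|^2}\,Z$, with $Z$ independent of $X^0$. As $\alpha_t\to0$, the law of $(X^0,w_t\cdot x)$ tends in total variation to that of $(X^0,Z)$. By uniform integrability, $\mathbb E_t[\xi^2XX^\top]\to\kappa\,\mathbb E[X^0X^{0\top}]=\kappa(I+\Sigma/2)$. ∎

Very large steps need a separate argument.

**Lemma 8.** *For every $\eta\in(0,1)$ there are $D,c>0$ such that $\sup_{\delta\ge D}\mathbb P(\tau(\eta)\le e^{cd})\to0$.*

*Proof.* Put $\varrho=q/(1+q)$ and $\hat X=\sqrt d\,X/|Px|$. Then (6) reads $\alpha_{t+1}=\sqrt{1-\varrho}\,\alpha_t\pm\sqrt{\varrho/d}\,\hat X$. Expanding the square and applying Young's inequality to the cross term,

$$W:=d\big(|\alpha_{t+1}|^2-|\alpha_t|^2\big)\le-\tfrac12d\varrho\,|\alpha_t|^2+2|\hat X|^2 .$$

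Since $\kappa>0$, the class $y=-1$ provides $p_0>0$ such that the event $\{|\xi|\ge p_0,\ |Px|^2\ge d/2\}$ has conditional probability at least $p_0$ for large $d$. On this event, $d\varrho\ge\frac12\min(dq,d)\ge D^2p_0^2/4$ for large $d$.

Since $|\hat X|^2\le d$, we have

$$\mathbb E_te^{4\vartheta|\hat X|^2}\le\mathbb E_te^{8\vartheta|X|^2}+e^{4\vartheta d}\,\mathbb P(J'<d/2).$$

Fix $\vartheta>0$ so small that this is at most $1+p_0/2$ for large $d$. Then fix $D$ with $e^{-\vartheta D^2p_0^2\eta^2/16}\le\frac12$. By the Cauchy–Schwarz inequality, $\mathbb E_te^{\vartheta W}\le2$ always, and

$$\mathbb E_te^{\vartheta W}\le\sqrt{(1+p_0/2)(1-p_0/2)}\le1\qquad\text{if }|\alpha_t|\ge\eta/2 .$$

So the conditional mean of $e^{\vartheta d|\alpha_t|^2}$ increases by at most $e^{\vartheta d\eta^2/4}$ per step. Optional stopping gives

$$\mathbb P(\tau(\eta)\le n)\le\mathbb P(|\alpha_0|>\eta/2)+(n+1)e^{-3\vartheta d\eta^2/4}.\qquad∎$$

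### A.3 The escape curve

Let $\Phi_s$ be the flow of (2). It preserves $\mathbb D$, because $\alpha\cdot B_\delta(\alpha)\le0$ when $|\alpha|=1$.

**Lemma 9.** *Let $\delta\in[0,\delta_c)$ and $\gamma=\gamma(\delta)$. For $s\ge0$ and $\alpha,\alpha'\in\mathbb D$,*

$$|\Phi_s(\alpha)-\Phi_s(\alpha')|\le|\alpha-\alpha'|\exp\big(\gamma s+Ce^{\gamma s}(|\alpha|+|\alpha'|)\big). \tag{7}$$

*The limit $\Psi_\delta(z)=\lim_{S\to\infty}\Phi_S(e^{-\gamma S}z\omega)$ exists and is jointly continuous in $(\delta,z)$. It satisfies $\Psi_\delta(z)=z\omega+O(z^2)$ and $\Phi_s(\Psi_\delta(z))=\Psi_\delta(e^{\gamma s}z)$.*

*Proof.* All constants below are uniform for $\delta$ in compact subsets of $[0,\delta_c)$. We have $\|DB_\delta(\alpha)-A_\delta\|\le C|\alpha|$. Hence $r=|\Phi_s(\alpha)|$ satisfies $\dot r\le\gamma r(1+Cr)$, so $r/(1+Cr)$ grows at most at the exponential rate $\gamma$. As $r\le1$, we get $|\Phi_s(\alpha)|\le Ce^{\gamma s}|\alpha|$.

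Gronwall's inequality now gives (7), and Duhamel's formula gives

$$|\Phi_s(\alpha)-e^{sA_\delta}\alpha|\le Ce^{2\gamma s}|\alpha|^2 . \tag{8}$$

By (8), $\Phi_{S'}(e^{-\gamma(S+S')}z\omega)=e^{-\gamma S}z\omega+O(e^{-2\gamma S}z^2)$, uniformly in $S'\ge0$. Apply $\Phi_S$ and use (7). For bounded $z$, the approximations at times $S$ and $S+S'$ differ by $O(e^{-\gamma S})$. The limit therefore exists locally uniformly in $(\delta,z)$, and is continuous. The expansion follows from (8), and the last identity from the definition. ∎

### A.4 Proof of Proposition 3

Write $\gamma_d=\gamma(\delta_d)$, $\gamma=\gamma(\delta)$, $n_d=n_d(\delta_d)$ and $\Psi=\Psi_\delta$. By Lemma 7,

$$\alpha_{t+1}=(I+hA_{\delta_d})\alpha_t+hR_t+hN_{t+1},\qquad|R_t|\le C\big(|\alpha_t|^2+1/d\big),$$

where the $N_t$ are martingale differences with bounded conditional third moments.

**The linearised process.** Put $r_t=(1+h\gamma_d)^t/\sqrt d$ and $Q=(I+hA_{\delta_d})/(1+h\gamma_d)$. Define

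$$Y_0=\sqrt d\,\alpha_0,\qquad Y_{t+1}=QY_t+hN_{t+1}/r_{t+1}.$$

We have $Q\omega=\omega$. For large $d$, the other eigenvalue of $Q$ lies in $[0,e^{-ch}]$, and $h^2/r_j^2\le Che^{-2chj}$. Hence $|Y_t|^2+C\sum_{j>t}h^2/r_j^2$ is a nonnegative supermartingale with bounded initial mean. For $L\ge1$, the event $\mathcal E_L=\{\sup_t|Y_t|\le L\}$ thus has probability at least $1-C/L^2$.

The process $\omega\cdot Y_t$ is a martingale bounded in $L^2$. Let $\zeta_d$ be its limit. Summing the variances of the two components separately gives

$$\mathbb E|Y_t-\zeta_d\,\omega|^2\le C(1+ht)\,e^{-2cht}. \tag{9}$$

**The nonlinear error.** We claim that there is $C_1$ such that, on $\mathcal E_L$,

$$|\alpha_t-r_tY_t|\le C_1L^2r_t^2\quad\text{and}\quad|\alpha_t|\le2Lr_t\qquad\text{whenever }r_t\le\frac1{C_1L}. \tag{10}$$

Suppose that the second bound holds for all $j<t$. Since $1/d\le r_j^2$, we get $|R_j|\le CL^2r_j^2$. Therefore

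$$|\alpha_t-r_tY_t|=\Big|\sum_{j<t}(I+hA_{\delta_d})^{t-1-j}hR_j\Big|\le CL^2r_t\,h\sum_{j<t}r_j\le C_1L^2r_t^2 ,$$

where we used $h\sum_{j<t}r_j\le r_t/\gamma_d$. This implies the second bound at time $t$, so (10) follows by induction.

**The law of $\zeta_d$.** Fix $T$. By (10), $\max_{t\le T/h}|\alpha_t|\to0$ in probability. By Lemma 7, the sum of the conditional variances of the increments of $\omega\cdot Y_t$ up to time $T/h$ therefore converges in probability to

$$\delta\kappa\,(1+\theta/2)\int_0^Te^{-2\gamma s}\,ds .$$

The sum of their third absolute moments is $O(h^2d^{3/2})=o(1)$. By the martingale central limit theorem, applied conditionally on $w_0$, the sum of these increments is asymptotically normal and independent of $\omega\cdot Y_0$. The latter converges in law to $\mathcal N(0,1)$. Letting $T\to\infty$ and using (9) gives the stated law.

**Following the curve.** Fix $S$ and $L$. Take $S_0$ large and put $t_0=\lfloor n_d-S_0/h\rfloor$. Then $r_{t_0}\to e^{-\gamma S_0}$ and $ht_0\to\infty$. Write $z_t=\zeta_de^{\gamma_dht}/\sqrt d$, and work on $\mathcal E_L$, where $|\zeta_d|\le L$.

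For $t\le t_0$, both $\alpha_t$ and $\Psi(z_t)$ are $O(Le^{-\gamma S_0})$. At time $t_0$, (9), (10) and Lemma 9 give the finer bound

$$|\alpha_{t_0}-\Psi(z_{t_0})|\le CL^2e^{-2\gamma S_0}+o_{\mathbb P}(1).$$

The remaining interval $t_0\le t\le n_d+S/h$ contains $O(1/h)$ steps. By Doob's inequality, the partial sums of $hN_t$ over this interval are uniformly $O_{\mathbb P}(\sqrt h)$. Also, $B_{\delta_d}\to B_\delta$ uniformly, and $B_\delta$ is Lipschitz. The discrete Gronwall inequality gives

$$\max_{t_0\le t\le n_d+S/h}\big|\alpha_t-\Phi_{h(t-t_0)}(\alpha_{t_0})\big|=o_{\mathbb P}(1).$$

On the same interval, $\Psi(z_t)=\Phi_{h(t-t_0)}(\Psi(z_{t_0}))+o(1)$. By (7), the two flow lines stay within distance

$$\big(CL^2e^{-2\gamma S_0}+o_{\mathbb P}(1)\big)\exp\big(\gamma(S_0+S)+CLe^{\gamma S}\big)=C(L,S)\,e^{-\gamma S_0}+o_{\mathbb P}(1).$$

Letting $d\to\infty$, then $S_0\to\infty$, then $L\to\infty$ proves item 1.

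**Weak recovery of both spikes.** The sequence $|z_t|=|\zeta_d|e^{\gamma_dh(t-n_d)}$ starts at $o_{\mathbb P}(1)$ and grows by factors $1+o(1)$. The limit law of $\zeta_d$ has no atom at zero. Hence $|z_t|$ crosses any fixed positive level at a time $n_d+O_{\mathbb P}(1/h)$.

Since $|\Psi(z)|\le C|z|$, item 1 gives $\tau(\eta)\ge n_d-O_{\mathbb P}(1/h)$ for every $\eta>0$. For the upper bounds, it suffices that the relevant coordinate of $\Psi$ be nonzero at some $z_+>0$ and at some $z_-<0$. For the $u$-coordinate, this follows from $\omega_u>0$.

Suppose that the $v$-coordinate vanishes on one of the two half-lines. That branch is then a nonconstant solution of (2) lying on the $u$-axis. On this axis, the $v$-component of $B_\delta$ equals $\partial_vF(\alpha_u,0)$. This analytic function vanishes on an interval, and hence identically. By Lemma 6, the latent variables are unlinked. This proves item 2. ∎

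### A.5 Traps

In this subsection $\sigma$ is Lipschitz. Let $I\subset[0,\infty)$ be compact, and let $V_1,\dots,V_k$ be $C^2$ near $\mathbb D$. We call $\mathcal R=\{\alpha\in\mathbb D:\max_iV_i(\alpha)\le0\}$ a *trap* for $I$ if

$$\nabla V_i(\alpha)\cdot B_\delta(\alpha)<0\qquad\text{whenever }\alpha\in\mathcal R,\ V_i(\alpha)=0,\ \delta\in I .$$

The *depth* of a point is $-\max_iV_i(\alpha)$. By compactness, a trap for one value of $\delta$ is a trap for a neighbourhood of that value in $[0,\infty)$.

**Lemma 10.** *Let $\mathcal R$ be a trap for $I$, and let $\epsilon>0$. There is $c>0$ such that the following holds for large $d$ and all $\delta\in I\setminus\{0\}$. Started at depth at least $\epsilon$, SGD keeps positive depth for $e^{cd/\delta}$ steps with probability at least $1-e^{-cd/\delta}$.*

*Proof.* After decreasing $\epsilon$, compactness gives $\nabla V_i\cdot B_\delta\le-\epsilon$ on $\mathcal R\cap\{V_i\ge-\epsilon\}$. By Lemma 7, the variable $W_i=(V_i(\alpha_{t+1})-V_i(\alpha_t))/h$ is uniformly sub-exponential, with conditional mean $\nabla V_i\cdot B_\delta(\alpha_t)+O(h)$. For small $\vartheta>0$,

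$$\mathbb E_te^{\vartheta W_i}\le1+\vartheta\,\mathbb E_tW_i+C\vartheta^2 .$$

Fix $\vartheta$ so that, for large $d$, this is at most $2$ everywhere and at most $1$ on $\mathcal R\cap\{V_i\ge-\epsilon\}$.

Put $H_t=\sum_ie^{\vartheta V_i(\alpha_t)/h}$. Then $H_0\le ke^{-\vartheta\epsilon/h}$, and $\mathbb E_tH_{t+1}\le H_t+ke^{-\vartheta\epsilon/h}$ while $\alpha_t\in\mathcal R$. When the depth first fails to be positive, $H_t\ge1$. By optional stopping, this happens within $n$ steps with probability at most $k(n+1)e^{-\vartheta\epsilon/h}$. ∎

**Lemma 11.** *Let $\delta_d\to\delta\in[0,\delta_c)$, with $\delta_d\in I\setminus\{0\}$. Let $\mathcal R_\pm$ be traps for $I$. Suppose that $\Psi_\delta(z_\pm)$ has depth at least $2\epsilon>0$ in $\mathcal R_\pm$, for some $z_-<0<z_+$. Then w.h.p. SGD enters one of the traps by time $n_d(\delta_d)+O_{\mathbb P}(d/\delta_d)$, and keeps positive depth until time $e^{cd/\delta_d}$. For a given model, $c$ depends only on the traps, $I$ and $\epsilon$.*

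*Proof.* As shown in Section A.4, $z_t$ passes $z_+$ or $z_-$ at a time $n_d(\delta_d)+O_{\mathbb P}(d/\delta_d)$. By Proposition 3, SGD then has depth at least $\epsilon$ in one of the traps w.h.p. Apply the strong Markov property and Lemma 10 at the first time at which this depth is reached. ∎

### A.6 Proof of Proposition 1

**Item 1.** Let $\Lambda=\max_\delta\delta\gamma(\delta)=\kappa\delta_c^2/8$, so that $n_*=d\log d/(2\Lambda)$. There is $C_0$ such that $\delta\,\alpha\cdot B_\delta(\alpha)\le\Lambda|\alpha|^2(1+C_0|\alpha|)$ for all $\delta\in[0,D]$.

Put $V(\alpha)=|\alpha|^2/(1+C_0|\alpha|)^2$. Its gradient $2\alpha/(1+C_0|\alpha|)^3$ is Lipschitz, and $\delta\,\nabla V\cdot B_\delta\le2\Lambda V$. By Lemma 7, whichever step size in $[0,D]$ is used at time $t$,

$$\mathbb E_tV(\alpha_{t+1})\le(1+2\Lambda/d)\,V(\alpha_t)+C/d^2 .$$

Hence $(1+2\Lambda/d)^{-t}\big(V(\alpha_t)+C/(2\Lambda d)\big)$ is a nonnegative supermartingale with initial mean $O(1/d)$. The maximal inequality gives

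$$\mathbb P(\tau(\eta)\le n)\le\frac Cd\,e^{2\Lambda n/d}=Ce^{2\Lambda(n-n_*)/d}.$$

For arbitrary constant step sizes, take $D$ from Lemma 8 and use that lemma when $\delta\ge D$.

**Item 2.** Choose $\delta_1$ with $\delta_c<\delta_1<\liminf\delta_d$. For $\delta\ge\delta_1$ and $|\alpha|=\eta$,

$$\alpha\cdot B_\delta(\alpha)\le\alpha\cdot B_{\delta_1}(\alpha)\le\big(\gamma(\delta_1)+C\eta\big)\eta^2 .$$

Decreasing $\eta$ only strengthens the claim, so we may assume that this is negative. Take $D\ge\delta_1$ from Lemma 8. Then $|\alpha|^2-\eta^2$ defines a trap for $[\delta_1,D]$. Since $\alpha_0\to0$ in probability, Lemmas 8 and 10 conclude the proof. ∎

### A.7 Proof of Proposition 2

For item 1, we may assume that $\eta$ is small. Lemma 8 provides $D$ and settles the case $\delta\ge D$. Recall from Lemma 6 that $|\partial_vF|\le C\alpha_v^2$.

**Intermediate step sizes.** Fix $\delta_0\in(0,D)$ and let $\delta\in[\delta_0,D]$. Write $B_\delta=\nabla F-\Gamma\alpha$, where $\Gamma=\alpha\cdot\nabla F+\delta K/2$ is bounded. Put

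$$V=\alpha_v^2-\epsilon^2(1+\epsilon-\alpha_u^2).$$

On $\{V\le0\}$ we have $|\alpha_v|\le2\epsilon$. On $\{V=0\}$,

$$\tfrac12\nabla V\cdot B_\delta=\alpha_v\partial_vF+\epsilon^2\big(\alpha_u\partial_uF-(1+\epsilon)\Gamma\big)=(1-\epsilon^2)\,\alpha_v\partial_vF-\epsilon^2\Big(\frac{\delta K}{2}+\epsilon\Gamma\Big)\le C\epsilon^3-\frac{\delta_0\kappa}{4}\,\epsilon^2 .$$

For small $\epsilon<\eta/2$, the function $V$ therefore defines a trap for $[\delta_0,D]$. The initial point has depth at least $\epsilon^2/2$ w.h.p., so Lemma 10 applies. This proves the part of item 1 that does not use (3).

**Small step sizes.** We have $F(\alpha_u,0)=\frac12\mathbb E\,\sigma(\sqrt{1+\beta_u\alpha_u^2}\,Z)$ up to a constant. So (3) gives $\alpha_u\partial_uF(\alpha_u,0)>0$ for $0<|\alpha_u|\le1$. Put $V=1-\alpha_u^2-\eta^2$. On $\{V=0\}\cap\mathbb D$ we have $|\alpha_v|\le\eta$, and for small $\eta$

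$$\tfrac12\nabla V\cdot B_0=-\eta^2\alpha_u\partial_uF+\alpha_u^2\alpha_v\partial_vF\le-c\eta^2+C\eta^3<0 .$$

So $V$ defines a trap for $[0,\delta_0]$ if $\delta_0$ is small. At positive depth, $|\alpha_v|<\eta$.

Unlinked latent variables have $\rho=0$. Hence $\omega=(1,0)$, and since the $u$-axis is invariant, $\Psi_\delta$ lies on it. For $\delta=0$, the motion on the axis is $\dot\alpha_u=(1-\alpha_u^2)\partial_uF(\alpha_u,0)$, so $\Psi_0(z)\to(\pm1,0)$ as $z\to\pm\infty$. By continuity in $\delta$, we can fix $z_\pm$ and decrease $\delta_0<\delta_c$ so that $\Psi_\delta(z_\pm)$ has depth at least $\eta^2/2$ for all $\delta\le\delta_0$.

Take any sequence $\delta_d\in(0,\delta_0]$ and pass to a convergent subsequence. By Lemma 11, w.h.p. SGD enters the trap by time $n_d(\delta_d)+O_{\mathbb P}(d/\delta_d)$ and stays until time $e^{cd/\delta_0}$, with $c$ independent of the sequence. Before it enters, item 1 of Proposition 3 gives $\max_t|\alpha_{v,t}|\to0$ in probability. Since the sequence was arbitrary, the bound is uniform over $(0,\delta_0]$. Together with the other two ranges, this proves item 1.

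**The upper bound.** Fix $\delta$ and suppose that $|\alpha_{v,t}|<\eta$. Given $y=-1$, the variable $v\cdot Px\sim\mathcal N(0,1-\alpha_{v,t}^2)$ is independent of $\xi$, and $\xi$ is not almost surely zero. So for each fixed $L$, the event

$$\{y=-1,\quad\xi\,(v\cdot Px)\ge L,\quad|Px|^2\le2d\}$$

has conditional probability at least some $p_1>0$ for large $d$. On this event $q\le Ch\le1$, with $C$ independent of $L$. By (6), $\alpha_{v,t+1}-\alpha_{v,t}\ge hL/2-Ch\ge h$ if $L$ is large. From any state, level $\eta$ is thus reached within $\lceil2/h\rceil$ steps with probability at least $p_1^{\lceil2/h\rceil}\ge e^{-Cd}$. Repeating this over $e^{2Cd}$ consecutive blocks proves item 2. ∎

### A.8 Proof of Proposition 4

Convexity and $c_2>0$ imply that $\partial_m\bar\sigma(m,s)$ is strictly increasing in $m$. We use (5), together with $\mathbb E\nu=0$ and $\mathbb E[\lambda\mid\nu]=\rho\nu$. For $\alpha_u,\alpha_v>0$, the components of $B_\delta$ transverse to the two axes are

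$$B_{\delta,v}(\alpha_u,0)=\tfrac b2\,\mathbb E\Big[\mathbb E[\nu\mid\lambda]\big(\partial_m\bar\sigma(a\alpha_u\lambda,1)-c_1\big)\Big]>0,$$

$$B_{\delta,u}(0,\alpha_v)=\tfrac{a\rho}{2}\,\mathbb E\big[\nu\,\partial_m\bar\sigma(b\alpha_v\nu,1-b^2\alpha_v^2)\big]>0 .$$

Both entries of $\omega$ are positive. On the part of the line $\omega\cdot\alpha=r$ in the positive quadrant, we therefore have $|\alpha|\le Cr$, and

$$\omega\cdot B_\delta(\alpha)=\gamma(\delta)\,r+O(r^2)>0 \tag{11}$$

for small $r$. Fix such an $r$, small enough that $\Psi_\delta(2r)$ has positive entries and $\omega\cdot\Psi_\delta(2r)>r$.

By compactness, for small $\eta$ the functions $\eta-\alpha_u$, $\eta-\alpha_v$ and $r-\omega\cdot\alpha$ define a trap for $\delta$ in which $\Psi_\delta(2r)$ has positive depth. The substitution $(u,v,\lambda,\nu)\mapsto-(u,v,\lambda,\nu)$ preserves the data and the hypotheses, so the negative branch has such a trap too. Lemma 11 concludes the proof. ∎

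### A.9 Proof of Proposition 5

**Expansion of the loss.** Put $\chi=a\alpha_u$. The law (4) has density $1+\rho\sqrt{\pi/2}\,\nu\,\mathrm{sign}(\lambda)$ with respect to the law of independent latent variables. Hence

$$F(\alpha)=G(\chi,\alpha_v),\qquad G=G_0+\rho\,G_1,$$

where $G_0$ and $G_1$ depend on neither $\beta_u$ nor $\rho$. By the proof of Lemma 6, both are analytic near $[-1,1]^2$, and $\partial_2^2G_0(\chi,0)=0$. The function $G_0$ is even in each argument, and $G_1$ is odd in each argument.

Lemma 6 gives $\partial_1^2G_0(0)=c_2/2$ and $\partial_1\partial_2G_1(0)=bc_2/2$. By the heat equation, $\bar\sigma(m\nu,1-m^2)$ has the Taylor series $\sum_kc_k\mathrm{He}_k(\nu)m^k/k!$. Since $\mathrm{He}_2(\pm1)=0$ and $\mathrm{He}_4(\pm1)=-2$,

$$G_0(0,\alpha_v)=f(\alpha_v)=\frac{|c_4|b^4}{24}\,\alpha_v^4+O(\alpha_v^6).$$

Write $[1]$ for any factor of the form $1+O(\chi^2+\alpha_v^2)$, with constants independent of $\beta_u$ and $\rho$. The parities then give

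$$\frac2{c_2}\partial_1G=\chi\,[1]+b\rho\,\alpha_v[1],\qquad\frac2{c_2}\partial_2G=\frac{\alpha_v^3}{3\ell^2}[1]+b\rho\,\chi\,[1]. \tag{12}$$

Note that $b\rho_c=\frac23\ell\beta_u$. The law (4) is centrally symmetric, so $B_\delta$ is odd. It therefore suffices to find a trap for the positive branch of the escape curve.

**Below the critical correlation.** Take $\beta_0$ so small that $\ell a\le\frac12$. The functions $V_\pm=\pm\alpha_v-\ell a\alpha_u$ define the wedge $|\alpha_v|\le\ell\chi$. They are linear, so the radial part of $B_\delta$ does not contribute to $\nabla V_\pm\cdot B_\delta$ where $V_\pm=0$. On the edges of the wedge, away from the origin, we have $0<\chi\le a$ and $[1]=1+O(\beta_u)$. By (12),

$$\frac2{c_2}\nabla V_\pm\cdot B_\delta=\frac2{c_2}\big(\pm\partial_2G-\ell\beta_u\,\partial_1G\big)\le\ell\beta_u\chi\Big(\frac13+\frac23(1-\varepsilon)-1+C\beta_u\Big).$$

This is negative if $\beta_0$ is small.

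The vector $\omega$ lies strictly inside the wedge, since $0\le\omega_v/\omega_u\le b\rho/a\le\frac23\ell a$. On the wedge we have $\omega\cdot\alpha\ge|\alpha|/2$, so (11) holds on its intersection with the line $\omega\cdot\alpha=r$. For small $r$, the functions $V_+$, $V_-$ and $r-\omega\cdot\alpha$ thus define a trap for $\delta$ in which $\Psi_\delta(2r)$ has positive depth. In this trap $|\alpha_v|\le\ell a$. Lemma 11 proves item 1.

**Above the critical correlation.** First let $\delta=0$, so that

$$B_{0,v}=(1-\alpha_v^2)\,\partial_2G-\alpha_v\chi\,\partial_1G .$$

Let $a\le\eta<1-\varepsilon$ and $\mathcal Q=\{\alpha\in\mathbb D:\alpha_u\ge0,\ 0\le\alpha_v\le\eta\}$. On $\mathcal Q$, (12) gives

$$\frac2{c_2}B_{0,v}\ge(1-C\eta^2)\Big(\frac{\alpha_v^3}{3\ell^2}+b\rho\chi\Big)-(1+C\eta^2)\,\chi^2\alpha_v .$$

We have $b\rho\ge\frac23(1+\varepsilon)\ell\chi^2$. By the weighted inequality of arithmetic and geometric means,

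$$\frac{\alpha_v^3}{3\ell^2}+b\rho\chi\ \ge\ \frac13\cdot\frac{\alpha_v^3}{\ell^2}+\frac23\,(1+\varepsilon)\ell\chi^3\ \ge\ (1+\varepsilon)^{2/3}\chi^2\alpha_v .$$

We can therefore fix $\eta$, depending only on $\varepsilon,\sigma,\beta_v$, such that $B_{0,v}>0$ on $\mathcal Q\setminus\{0\}$. By (12), we may also assume that $B_{0,u}(0,\alpha_v)=a\,\partial_1G(0,\alpha_v)>0$ for $0<\alpha_v\le\eta$.

On the band $\eta\le\alpha_v\le1-\varepsilon/2$, we have $B_{0,v}=(1-\alpha_v^2)f'(\alpha_v)+O(a)$, uniformly in $\rho$. This is positive once $\beta_0$ is small.

Since $\omega$ has positive entries, the positive branch of $\Psi_0$ starts in the interior of $\mathcal Q$. It cannot leave $\mathcal Q$ through either axis. From any of its points in $\mathcal Q$, the coordinate $\alpha_v$ increases at a speed that is bounded below by compactness, first in $\mathcal Q$ and then in the band. Hence $\Psi_0(z_+)$ has $v$-coordinate $1-\varepsilon/2$ for some $z_+>0$.

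The function $V=1-\varepsilon-\alpha_v$ thus defines a trap for $\delta=0$ in which $\Psi_0(z_+)$ has depth $\varepsilon/2$. By Lemma 9, there is $\delta_0\in(0,\delta_c/2)$ such that $V$ defines a trap for $[0,2\delta_0]$ and $\Psi_\delta(z_+)$ has depth at least $\varepsilon/4$ for all $\delta\le\delta_0$. Lemma 11 proves item 2.

**The ReLU.** Let $\varphi$ be the standard normal density. Then $c_2=\varphi(0)=-c_4$, so $\ell=b^{-2}$. With $m=b\alpha_v$, the function $f$ equals $\frac14\mathbb E|m+\sqrt{1-m^2}\,Z|$ up to a constant. Putting $r=m/\sqrt{1-m^2}$, we get

$$f'(\alpha_v)=\frac b2\int_0^r\big(\varphi(s)-\varphi(r)\big)\,ds>0\qquad\text{for }0<\alpha_v<1.\qquad∎$$
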